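# Community Detection in Sparse Graphs with Gaussian Covariates of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two equally likely communities, observed through a graph of constant average degree and through Gaussian covariates. The common covariance matrix of the covariates is unknown and unrestricted, and their dimension is a fraction $\alpha\in(0,1)$ of the number of nodes. The two edge probabilities and the Mahalanobis separation $\Delta$ are known. For all but countably many $\alpha$, we determine the limit of the minimax risk for estimating the clustering matrix. We then show that a generalized eigenvector correlates with the communities once the signal-to-noise ratio $\lambda^2$ of the graph exceeds an explicit value $\lambda_c^2<1$. Below this value we prove a low-degree lower bound for an associated testing problem, and in an explicit range of $(\alpha,\Delta)$ we prove that the minimax risk is trivial. Finally, take any $\Delta$ and any graph with $0<\lambda^2<1$, which is useless on its own. If $\alpha$ is small enough, polynomial-time estimators come arbitrarily close to the minimax risk. Without the graph, efficient clustering is conjectured to be impossible at these sample sizes.

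## 1 Introduction

The nodes of a network often carry covariates, and each source may say little about the communities when taken alone. Yan and Sarkar (2016) studied this situation for graphs of constant average degree. They bounded the error of a semidefinite program that adds a kernel matrix to the adjacency matrix. Their covariates have spherical covariance, and they left non-isotropic covariates as an open direction. Since their results are upper bounds, they also leave open how much the second source is really worth.

Sharp answers have since been found for isotropic covariates. Deshpande et al. (2018) predicted the recovery threshold when the dimension $p$ is proportional to the number of nodes $n$. Lu and Sen (2023) proved it, and Gong et al. (2026) treated several networks. The optimal error was computed for diverging degrees by Ma and Nandy (2023) and predicted for constant degrees by Duranthon and Zdeborová (2023). In all of this work the covariance is known, so the communities show up as a direction of excess variance.

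An unknown covariance changes the problem. The sample covariance no longer points toward the communities, and there are of order $n^2$ nuisance parameters. For covariates alone, Davis et al. (2021) give evidence that efficient clustering needs roughly $p^2$ observations, although roughly $p$ suffice statistically. It is therefore natural to ask what can be estimated from both sources when $n$ is proportional to $p$, and whether a weak graph can remove the computational obstacle.

We answer these questions for two equally likely communities and Gaussian covariates, with known edge probabilities and separation. We find the limiting minimax risk over all covariance matrices, for all but countably many limits of $p/n$ in $(0,1)$. We give a spectral method that works strictly below the Kesten–Stigum threshold of the graph, and a refinement of it with an explicit risk. For a graph below that threshold, the refinement comes arbitrarily close to the minimax risk once $n/p$ is a large enough constant. To our knowledge, neither the risk nor the threshold was known for unknown covariance.

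Section 2 describes the model and the spectral method. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendix.

## 2 Problem Setup

The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $\{\pm1\}$. Given the labels, the edges and covariates are independent, with

$$\text{(Graph Model)}\qquad P(A_{ij}=1\mid\sigma)=\begin{cases}a/n,&\sigma_i=\sigma_j,\\ b/n,&\sigma_i\ne\sigma_j,\end{cases}$$

$$\text{(Covariate Model)}\qquad Y_i\mid\sigma\sim N(\sigma_i\mu,\Sigma),\qquad \mu^T\Sigma^{-1}\mu=\Delta .$$

Here $Y$ is the $n\times p$ matrix with rows $Y_i$. **Throughout, $a,b,\Delta>0$ are known constants, $a\neq b$, and $p/n\to\alpha\in(0,1)$.** The pair $(\mu,\Sigma)$ is unknown, and $\Sigma$ may be any positive definite matrix.

| Notation | Definition | Explanation |
|---|---|---|
| $d,\ \theta$ | $(a+b)/2,\ \ (a-b)/(a+b)$ | Average degree, correlation along an edge |
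| $\lambda^2$ | $d\theta^2$ | Signal-to-noise ratio of the graph |
| $k,\ \delta$ | $n-p,\ \ 1-\alpha$ | Residual degrees of freedom, limit of $k/n$ |
| $\rho^2$ | $\Delta/(1+\Delta)$ | Squared multiple correlation of $\sigma_i$ with $Y_i$ |
| $\lambda_c^2$ | $\alpha/(\alpha+\delta\rho^4)$ | Threshold for the two sources together |
| $V$ | Column space of $Y$ | A subspace of $\mathbb R^n$ |
| $X_0$ | $\sigma\sigma^T/n$ | Centered clustering matrix |

The graph alone is useless when $\lambda^2\le1$ (Mossel et al., 2015). Like Yan and Sarkar, we measure error in the Frobenius norm. The minimax risk is

$$\mathcal R_n=\inf_{\hat X}\ \sup_{\mu^T\Sigma^{-1}\mu=\Delta}\ E\|\hat X(A,Y)-X_0\|_F^2 .$$

The trivial estimator $\hat X=0$ has risk 1.

The graph enters the answer through one function. Take a Galton–Watson tree with Poisson($d$) offspring. Give the root $o$ a uniform label, and let each child agree with its parent with probability $(1+\theta)/2$. Observe the tree and $\sqrt\gamma\,\sigma_v+N(0,1)$ at every vertex $v$, and set

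$$M(\gamma)=E\big(E[\sigma_o\mid\text{observations}]^2\big),\qquad M(0):=\lim_{\gamma\downarrow0}M(\gamma).$$

This nondecreasing function is computed by belief propagation. For $s\ge0$ put

$$\Gamma(s)=\frac{\rho^2s}{1+(1-\rho^2)s},\qquad m(s)=M(\Gamma(s)),$$

$$\Phi(s)=\frac\delta2\log\Big(1+\frac s\delta\Big)-\frac12\log\big(1+(1-\rho^2)s\big)-\frac12\int_0^{\Gamma(s)}(1-M(u))\,du. \tag{1}$$

Since $\delta<1$, we have $\Phi(s)\to-\infty$, so $\Phi$ attains its maximum.

### 2.1 Optimization Framework

Fix a large constant $L$ and delete every edge that has an endpoint of degree above $L$. Let $A_L$ and $D_L$ be the adjacency and degree matrices of what remains. Define

$$\mathcal B=I+\frac{\theta^2D_L-\theta A_L}{1-\theta^2},\qquad \Theta=\varphi(\mathcal B),\qquad \varphi(y)=\frac{y_+}{\rho^2+(1-\rho^2)y_+}.$$

Up to scale, $\mathcal B$ is the Bethe Hessian of Saade et al. (2014). We solve

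$$\hat v=\arg\min\{v^T\Theta v:\ v\in V,\ \|v\|=1\}. \tag{2}$$

This is a generalized eigenvalue problem for the pair $(Y^T\Theta Y,\ Y^TY)$. It has the form of a locality preserving projection (He and Niyogi, 2003), with $\Theta$ in place of the Laplacian. The covariates enter as a constraint, so the solution is unchanged by invertible linear transformations of them.

## 3 Main Results

Informally, *covariates of unknown covariance are worth as much as one independent Gaussian observation of each label, with signal-to-noise ratio $\Gamma(s)$, where $s$ maximizes $\Phi$.*

The first step removes the nuisance parameters. Let $U$ be the $n\times p$ matrix obtained from $Y$ by Gram–Schmidt orthonormalization, and let

$$x=\rho\sigma+\sqrt{1-\rho^2}\,g,\qquad g\sim N(0,I_n).$$

**Lemma 1.**

(a) *For every admissible $(\mu,\Sigma)$, the space $V$ is distributed, jointly with $\sigma$, as a uniformly random $p$-dimensional subspace containing $x$.*

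(b) *There is a prior on $\{\mu:\|\mu\|^2=\Delta\}$ under which, with $\Sigma=I$, we have $I(\sigma;U\mid V)=o(n)$. Moreover, $\mathcal R_n$ is at least the Bayes risk of estimating $X_0$ from $(A,U)$ under this prior.*

**Remark 1.** The space $V$ is the maximal invariant under $GL(p)$. This group is not amenable, so the Hunt–Stein theorem does not reduce the minimax problem to $V$. As in James and Stein (1961), we use the triangular group, which only reduces it to $U$. The prior in (b) makes $U$ almost no more informative than $V$.

**Theorem 1.** *Let $s_-$ and $s_+$ be the smallest and largest maximizers of $\Phi$. Then*

$$1-m(s_+)^2\le\liminf_n\mathcal R_n\le\limsup_n\mathcal R_n\le1-m(s_-)^2 .$$

*For fixed $a,b,\Delta$ and all but countably many $\alpha$, the maximizer $s_*$ is unique, and so $\mathcal R_n\to1-m(s_*)^2$.*

No large-degree or large-separation assumption is needed.

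### 3.1 Result on the Spectral Method

**Theorem 2.** *Suppose $\lambda^2>\lambda_c^2$ and $L$ is a large enough constant. Then the minimum in (2) converges in probability to $1-\alpha$. With probability tending to one, it is separated from the next eigenvalue by a positive constant. The overlap $\langle\hat v,\sigma\rangle^2/n$ converges in probability to a positive constant that does not depend on $(\mu,\Sigma)$.*

To state a lower bound, we encode $V$ by a Gaussian matrix. Let $G$ be $k\times n$ with independent $N(0,1/k)$ entries, independent of $(\sigma,x,A)$, and set

$$H=G\big(I-xx^T/\|x\|^2\big). \tag{3}$$

Then $\ker H$ has the law of $V$. Conversely, $H$ can be generated from $V$ as $S^{1/2}O$. Here $kS$ is an independent $k\times k$ Wishart matrix with $n-1$ degrees of freedom, and the rows of $O$ are a uniformly random orthonormal basis of $V^\perp$. Thus $H$ and $V$ carry the same information.

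**Proposition 1.** *Let $\mathbb Q$ be the law under which $H=G$ and $A$ is an independent Erdős–Rényi graph with edge probability $d/n$. If $\lambda^2<\lambda_c^2$, then all polynomials $f$ of degree $o(n)$ in the entries of $(H,A)$ satisfy $Ef\le C\,(E_{\mathbb Q}f^2)^{1/2}$ for a constant $C$.*

This is the usual low-degree evidence that $\lambda_c$ is the computational threshold for methods based on $(A,V)$.

**Remark 2 (Comparison with prior work).** For known covariance the threshold is $\lambda^2+\Delta^2/\alpha=1$ (Lu and Sen, 2023), so a large separation makes the graph unnecessary. Here $\lambda_c^2>\alpha$ for every $\Delta$.

### 3.2 Result on Efficient Estimation

**Theorem 3.** *Suppose $\lambda^2>\lambda_c^2$. Then $\Phi'(s)>0$ for all small $s>0$. Let $s_{\rm alg}$ be the first positive zero of $\Phi'$. For every $\epsilon>0$ there is a randomized polynomial-time estimator with*

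$$\limsup_n\ \sup_{\mu^T\Sigma^{-1}\mu=\Delta}E\|\hat X-X_0\|_F^2\le1-m(s_{\rm alg})^2+\epsilon .$$

The estimator starts from (2). It then alternates belief propagation on the graph with a linear step that uses $H$, in the spirit of the algorithms proposed for known covariance by Deshpande et al. (2018) and Duranthon and Zdeborová (2023). Running time is counted in real arithmetic operations.

### 3.3 Consequences for Combining the Two Sources

**Corollary 1.**

(a) *Fix $\Delta$, and fix $a,b$ with $\lambda^2<1$. For all sufficiently small $\alpha$, we have $\lambda^2>\lambda_c^2$ and $s_-=s_+=s_{\rm alg}$. The limiting minimax risk is then below 1, and is attained in polynomial time up to any $\epsilon>0$.*

(b) *Suppose $\alpha(2+\Delta)\le1$ and $\lambda_c^2\ge5/9$. If $\lambda^2\le\lambda_c^2$, then $\mathcal R_n\to1$. If $\lambda^2>\lambda_c^2$, a polynomial-time estimator has risk bounded away from 1.*

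(c) *Fix $\alpha,a,b$ with $\lambda^2\le\alpha$. For all large $\Delta$ we have $\limsup\mathcal R_n<1$, although $\lambda^2<\lambda_c^2$.*

For example, take $\Delta=1$ and $p=n/4$. With known covariance, the covariates alone give nontrivial recovery. With unknown covariance, no estimator has nontrivial worst-case risk until $\lambda^2$ exceeds $4/7$, and beyond that point (2) succeeds.

## 4 Discussion

The graph plays two roles in this model. It adds information, which Theorem 1 measures. It also makes the information in the covariates accessible to efficient algorithms, and by Corollary 1(a) an arbitrarily weak graph can do this completely when $\alpha$ is small enough.

Several questions remain. We do not prove that efficient estimators cannot improve on Theorem 3 when $s_{\rm alg}<s_-$, and Proposition 1 concerns only testing by low-degree polynomials. The minimax lower bound uses ill-conditioned covariance matrices, so a bound on the condition number may lead to a smaller risk. More communities and non-Gaussian covariates are not treated.

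# Appendix

## A Background materials

### A.1 The tree

Define $M_R^-(\gamma)$ like $M(\gamma)$, using only the first $R$ generations. Define $M_R^+(\gamma)$ by also revealing the labels of generation $R$. Yu and Polyanskiy (2022) prove that these labels become irrelevant as $R\to\infty$ whenever every vertex is observed through a nontrivial binary-input symmetric channel. Thus $M_R^-\uparrow M$ and $M_R^+\downarrow M$ for $\gamma>0$. In particular, $M$ is jointly continuous in $(d,\gamma)$ for $\gamma>0$.

Labeled neighborhoods in the graph converge to the labeled tree (Mossel et al., 2015), and averages of local statistics obey the law of large numbers. Given all labels at distance at least $R$ from a vertex, the posterior of the remaining labels is the tree posterior, up to a factor $1+o(1)$ from non-edges. As in Mossel and Xu (2016), we obtain *locality*: given $A$ and Gaussian observations of all labels, the posterior mean of $\sigma_i$ is within $M_R^+-M_R^-+o(1)$ of the depth-$R$ tree estimate in mean square.

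**Lemma 2.**

(i) $\liminf_{\gamma\downarrow0}M(\gamma)/\gamma\ge\sum_{j\ge0}\lambda^{2j}$.

(ii) $-\log(1-M(\gamma))\le\gamma+\lambda^2M(\gamma)$.

(iii) *If $\lambda^2<1$, then $M$ is Lipschitz.*

*Proof.* (i) Sum the observations in the first $R$ generations, with weight $\theta^j$ in generation $j$. Put $\chi_R=\sum_{j\le R}\lambda^{2j}$. The sum has covariance $\sqrt\gamma\chi_R$ with $\sigma_o$ and second moment $\chi_R+O(\gamma)$.

(ii) Two conditionally independent binary symmetric observations with correlations $u,v$ leave mean squared error $(1-u^2)(1-v^2)/(1-u^2v^2)$. Symmetric channels are mixtures of such observations, so the error is supermultiplicative. Splitting the Gaussian observation into many weak ones shows that its error is at least $e^{-\gamma}$. Each child's subtree has error $1-\theta^2M$. Averaging over the number of children gives $1-M\ge e^{-\gamma-\lambda^2M}$.

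(iii) By A.2 below, $(M_R^-)'=E\sum_v\operatorname{Cov}(\sigma_o,\sigma_v\mid\text{observations})^2$. In a ferromagnetic Ising model with any external field, each covariance lies between 0 and its zero-field value (FKG, and Ding et al., 2021, Corollary 1.3). If $\theta<0$, first flip alternate generations. The covariance in generation $j$ is therefore at most $|\theta|^j$ in absolute value, and $(M_R^-)'\le1/(1-\lambda^2)$. ∎

We will use the elementary equivalence

$$\lambda^2>\lambda_c^2\iff\delta\Big(1-\rho^4+\rho^4\sum_{j\ge0}\lambda^{2j}\Big)>1. \tag{4}$$

### A.2 Gaussian observations

Observe side information $\mathcal S$ and the process $W_s=sx+B_s$, where $B$ is an independent Brownian motion. Let $\hat x_s$ and $C_s$ be the posterior mean and covariance, and let $Q(s)=\|\hat x_s\|^2/n$. The filtering equations (Liptser and Shiryaev, 2001) give $d\hat x_s=C_s\,d\tilde B_s$ for a Brownian motion $\tilde B$, and

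$$I(x;W_s\mid\mathcal S)=\frac12\int_0^sE\operatorname{tr}C_u\,du,\qquad \int_0^\infty E\|C_s\|_F^2\,ds\le n. \tag{5}$$

Given $\mathcal S$, the log likelihood ratio of $W$ on $[0,s]$ with respect to Wiener measure equals

$$\frac n2\int_0^sQ(u)\,du+\text{a martingale of variance at most }ns. \tag{6}$$

If $Q'$ is computed from more data than $Q$, the Cauchy–Schwarz inequality gives

$$E|Q'-Q|\le2(EQ'-EQ)^{1/2}. \tag{7}$$

The same facts hold for $\sigma$ observed through $Z_\gamma=\gamma\sigma+B'_\gamma$, with another independent Brownian motion $B'$.

Put $w=1/(1+(1-\rho^2)s)$. Then

$$x\mid\sigma,W_s\ \sim\ N\big(w(\rho\sigma+(1-\rho^2)W_s),\ (1-\rho^2)wI\big). \tag{8}$$

As an observation of $\sigma$, the vector $W_s$ has signal-to-noise ratio $\Gamma(s)$. By locality, the limiting mean squared error per coordinate of $x$, given $(A,Z_\gamma,W_s)$ with $s>0$, is

$$\mathcal E_\gamma(s)=(1-\rho^2)w+\rho^2w^2\big(1-M(\gamma+\Gamma(s))\big).$$

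Locality also shows that the corresponding $Q(s)$ converges in probability to $1-\mathcal E_\gamma(s)$. Let $\Phi_\gamma$ be (1) with upper limit of integration $\gamma+\Gamma(s)$. Since $\Gamma'=\rho^2w^2$,

$$2\Phi_\gamma'(s)=\frac{\delta}{\delta+s}-\mathcal E_\gamma(s). \tag{9}$$

### A.3 Gaussian matrices

Gordon (1988) shows the following. If a closed subset of the unit sphere has Gaussian width at most $(1-c)\sqrt k$ for a fixed $c>0$, then $\ker G$ misses it with probability tending to one.

We also use state evolution (Berthier et al., 2020, Theorem 1). Fix $x$ with $\|x\|^2/n\to1$. Let $f_t:\mathbb R^n\to\mathbb R^n$ be Lipschitz uniformly in $n$, with $f_0$ constant. For centered Gaussian vectors $\xi,\xi'$ with i.i.d. coordinate pairs, assume that

$$n^{-1}E\langle x,f_t(x+\xi)\rangle\qquad\text{and}\qquad n^{-1}E\langle f_t(x+\xi),f_{t'}(x+\xi')\rangle$$

converge. Define such Gaussian vectors $\xi^1,\xi^2,\dots$ recursively by

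$$E\,\xi_i^{t+1}\xi_i^{t'+1}=\lim_n\frac1{\delta n}E\langle f_t(x+\xi^t)-x,\ f_{t'}(x+\xi^{t'})-x\rangle, \tag{10}$$

and assume that their variances are positive. With $u^{-1}=0$ and $b_t=k^{-1}E\operatorname{div}f_t(x+\xi^t)$, iterate

$$u^t=G(f_t(z^t)-x)+b_tu^{t-1},\qquad z^{t+1}=f_t(z^t)-G^Tu^t.$$

Then uniformly pseudo-Lipschitz statistics of finitely many $z^t$ agree, up to $o_P(1)$, with their expectations at $z^t=x+\xi^t$. In the same sense, the $u^t$ behave as centered Gaussian vectors in $\mathbb R^k$ with covariances (10). We apply this conditionally on randomness independent of $G$, passing to subsequences along which the assumed limits hold almost surely.

## B Proof of Lemma 1

**Part (a).** Multiplying $Y$ on the right by a suitable invertible matrix produces one column $\sqrt\Delta\sigma+g$ and $p-1$ independent standard Gaussian columns. The first column is proportional to $x$.

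**Reduction to $U$.** Let $X$ be a covariate matrix with covariance $I$ and with mean $\nu$ drawn from any prior on $\{\|\nu\|^2=\Delta\}$. Write $X=UR$, where $R$ belongs to the group of upper triangular matrices with positive diagonal. For each $T$ in this group, $XT=U(RT)$ follows the model with the admissible parameters $(T^T\nu,T^TT)$.

The group is solvable, hence amenable. So there are random elements $T_\ell$ such that, for each fixed $R$, the laws of $RT_\ell$ and $T_\ell$ approach each other in total variation as $\ell\to\infty$. By dominated convergence, $RT_\ell$ becomes independent of $(\sigma,A,U)$ in total variation. Estimators may be projected onto the Frobenius unit ball, which makes the loss bounded. Hence $\mathcal R_n$ is at least the Bayes risk given $(A,U)$.

**The prior.** In the rest of this proof take $\alpha=p/n$. Set

$$\kappa=1+\delta\rho^2/\alpha,\qquad \tau(u)=\frac{\kappa-1}{(1-\kappa u)^2}.$$

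Then $\kappa\alpha<1$ and $\int_0^\alpha\tau=\Delta$. For $j<p$ draw independent $\nu_j\sim N(0,(1-n^{-1/4})\tau(j/n)/n)$, and let $\nu_p=(\Delta-\sum_{j<p}\nu_j^2)_+^{1/2}$. The event $\|\nu\|^2=\Delta$ has probability tending to one, and our prior is the law of $\nu$ given this event. Revealing whether it occurs adds at most $\log2$ to $I(\sigma;U\mid V)$. It therefore suffices to treat the unconditioned law.

Let $c=U^T\sigma$. Given $(\sigma,c)$, the frame $U$ is uniform among frames with $U^T\sigma=c$. Let $O$ be an independent Haar orthogonal $p\times p$ matrix. Then $UO$ has the same property, with $O^Tc$ in place of $c$, and it is independent of $\sigma$ given $V$. Consequently

$$I(\sigma;U\mid V)\le \mathrm{KL}(c\,\|\,O^Tc)\le\mathrm{KL}\big(c\,\|\,N(0,\kappa I)\big)=-h(c)+\frac p2\log(2\pi\kappa)+\frac{E\|c\|^2}{2\kappa}, \tag{11}$$

where $h$ is differential entropy. The second inequality holds because $N(0,\kappa I)$ is rotation invariant.

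**The entropy.** Let $r_j$ be the squared distance from $\sigma$ to the span of the first $j-1$ columns, and let $\xi=X^T\sigma/\sqrt n$. Rotating $\sigma$ to the first coordinate axis and using Hotelling's identity gives

$$r_{j+1}\overset{d}{=}\frac{n}{1+\|\xi_{\le j}\|^2/\chi^2_{n-j}}.$$

If $j/n\to u$, then $\|\xi_{\le j}\|^2/n\to u+\int_0^u\tau=\kappa u(1-u)/(1-\kappa u)$. Hence $r_j/n\to1-\kappa u$ in probability. In particular $E\|c\|^2=\kappa p+o(n)$.

The $j$th Gram–Schmidt step gives

$$c_j=\sqrt{r_j}\,\frac{\zeta_j}{\sqrt{\zeta_j^2+N_j}},\qquad \zeta_j=\nu_j\sqrt{r_j}+N(0,1),\qquad N_j\sim\chi^2_{n-j},$$

with $N_j$ independent of $\zeta_j$ and of the earlier columns. Condition on $N_j$, the earlier columns and the earlier coordinates of $\nu$. Then $\zeta_j$ is Gaussian, with some variance $v_j\ge1$. By the chain rule and a change of variables,

$$h(c)\ge\frac12\sum_{j\le p}E\log\frac{2\pi e\,v_jr_jN_j^2}{(\zeta_j^2+N_j)^3}.$$

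These logarithms are uniformly bounded in $L^2$, by the formula for $r_j$ and the moments of chi-square variables. For $j<p$ with $j/n\to u$, we have

$$v_j\to1+\tau(u)(1-\kappa u)=\frac{\kappa(1-u)}{1-\kappa u},\qquad \frac{r_j}{N_j}\to\frac{1-\kappa u}{1-u},\qquad \frac{\zeta_j^2}{N_j}\to0.$$

Thus $h(c)\ge\frac p2\log(2\pi e\kappa)-o(n)$, and (11) is $o(n)$. ∎

## C The likelihood of the column space

Let $h_1,\dots,h_k$ be the rows of $\sqrt kH$. Given $x$, they are independent with law $N(0,I-xx^T/\|x\|^2)$. This is a negatively spiked Wishart model, as in Bandeira et al. (2020).

**Lemma 3.** *Fix $\gamma\ge0$. Consider the log likelihood ratio of $(h_1,\dots,h_k,Z_\gamma)$ given $A$, with respect to pure Gaussian noise. Divided by $n$, it converges in probability to*

$$F(\gamma)=\gamma/2+\max_{s\ge0}\Phi_\gamma(s).$$

The proof uses the Hamilton–Jacobi approach of Mourrat (2021), which is related to the interpolation of Barbier et al. (2019). We derive the equation for the random likelihood itself, so concentration is needed only for the initial condition.

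*Proof.* Let $\mathcal S=(A,Z_\gamma)$. At a point $(t,s)\in[0,\delta]\times[0,\infty)$, the data are $\mathcal S$, the first $j=\lfloor tk/\delta\rfloor$ rows, and $W$ up to time $s$. Write $\langle\cdot\rangle$ for the average over independent posterior samples, and let $Q_n(t,s)=\|\langle x\rangle\|^2/n$. Let $nf_n(t,s)$ be the log likelihood ratio of these rows and $W$, given $\mathcal S$. Convergence *in measure* refers to $dt\,ds\,dP$ on bounded boxes, and constants may depend on the box.

Let $R$ be the cosine of the angle between two posterior samples. Their inner product has posterior variance $2\hat x^TC\hat x+\|C\|_F^2$. Since $\|x\|^2/n\to1$, (5) gives

$$R-Q_n\to0\quad\text{in measure}. \tag{12}$$

**Step 1: posterior samples are not parallel.** Take the true $x$ as one sample and call the other $x'$. Let $y$ be the mean in (8), and let $V_j$ be the orthogonal complement of the first $j$ rows. Given $\sigma$, the data and $x'$, the law of $x$ is invariant under rotations of $V_j\cap y^\perp$. Projecting both samples onto this space shows that

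$$1-R^2\ge(1-\omega^2)\sin^2\angle(x,P_{V_j}y),$$

where $\omega$ is a coordinate of a uniform unit vector in dimension $n-j-1\ge p-1$.

Given $(x,y)$, the space $V_j\cap x^\perp$ is uniform in $x^\perp$. Hence $\sin^2\angle(x,P_{V_j}y)\ge\beta\sin^2\angle(x,y)$, with $\beta\sim\mathrm{Beta}(\frac{n-j-1}2,\frac j2)$ and $\beta=1$ if $j=0$. By (8), $\sin^2\angle(x,y)=(1-\rho^2)w\chi^2_{n-1}/\|x\|^2$. It follows that, for large $n$,

$$E\langle(1-R^2)^{-2}\rangle\le C,\qquad P\big(1-R^2\ge c/(1+s)\big)\to1, \tag{13}$$

where $c>0$ does not depend on the box.

**Step 2: one more row.** Let $\ell_\epsilon$ be the density ratio of $N(0,\epsilon)$ to $N(0,1)$, and put $\pi_\epsilon(h)=\langle\ell_\epsilon(h^Tx/\|x\|)\rangle$. In $L^2$ of the standard Gaussian measure, the inner product of $\pi_\epsilon$ and $\pi_{\epsilon'}$ is

$$\big\langle(1-(1-\epsilon)(1-\epsilon')R^2)^{-1/2}\big\rangle.$$

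By (13), $\pi_\epsilon$ converges in $L^2$ to a function $\pi$, with $E\|\pi\|_2^2\le C$ and $E\|\pi-\pi_\epsilon\|_2^2\le C\epsilon$. This $\pi$ is the conditional density ratio of the next row. Define $D_n(t,s)=\int\pi\log\pi$, the integral being against the Gaussian measure. Since $0\le D_n\le\log\|\pi\|_2^2$, it is bounded in $L^2$.

For fixed $\epsilon$, the function $\pi_\epsilon$ is bounded. Its $r$th Gaussian moment is the posterior average of a continuous function of the cosines among $r$ samples. By (12), these moments asymptotically agree with those of

$$E_{\xi'}\,\ell_\epsilon\big(\sqrt{Q_n}\,\xi+\sqrt{1-Q_n}\,\xi'\big),$$

where $\xi,\xi'$ are independent standard normals. As a function of $\xi$, this is the density ratio of $N(0,1-(1-\epsilon)Q_n)$ to $N(0,1)$. Approximate $u\log u$ by polynomials. Then let $\epsilon\to0$, using $|u\log u-v\log v|\le C|u-v|^{1/2}(1+u+v)$. We obtain

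$$D_n-J(Q_n)\to0\ \text{ in measure},\qquad J(q)=-\tfrac12\big(q+\log(1-q)\big). \tag{14}$$

Here (12) and (13) keep $Q_n$ away from 1 outside a set of vanishing measure.

**Step 3: the limiting equation.** By A.2, $f_n(0,s)\to\psi(s):=\frac12\int_0^s(1-\mathcal E_\gamma)$ in probability. Each new row adds to the log likelihood a term with conditional mean $D_n$ and bounded second moment. Together with (6), this gives

$$f_n(t,s)=\psi(s)+\int_0^tD_n(\tau,s)\,d\tau+o_P(1),\qquad f_n(t,s')-f_n(t,s)=\frac12\int_s^{s'}Q_n(t,u)\,du+o_P(1). \tag{15}$$

The function $EQ_n$ is bounded and nondecreasing in each variable. By (7), translating $Q_n$ by $\eta$ in either variable changes it by $O(\sqrt\eta)$ in expected $L^1$ norm on a box. By the Kolmogorov–Riesz criterion, the laws of $Q_n$ are tight in $L^1_{\rm loc}$. Let $q$ be a subsequential limit in law, which may be random. By (14), $(Q_n,D_n)$ converges to $(q,J(q))$. By (12) and (13), $0\le q\le1-c/(2+2s)$.

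Moreover, $q$ is nondecreasing in $s$. Indeed, for $s'>s$,

$$Q_n(t,s')-Q_n(t,s)\ge\tfrac2n\,\hat x_s^T(\hat x_{s'}-\hat x_s).$$

The right side has conditional second moment at most $4Q_n\|C_s\|_F/n$, which tends to zero in measure by (5).

Set $f(t,s)=\psi(s)+\int_0^tJ(q(\tau,s))\,d\tau$. By (15), it has a locally Lipschitz version satisfying

$$\partial_tf=J(q),\qquad\partial_sf=q/2\quad\text{a.e.},\qquad f(0,\cdot)=\psi .$$

**Step 4: solving the equation.** For $v\ge0$ let

$$J^*(v)=\sup_{0\le q<1}\{qv/2-J(q)\}=\tfrac12\big(v-\log(1+v)\big).$$

The supremum is attained when $v=q/(1-q)$. We claim that

$$f(\delta,s_0)=\sup_{s\ge0}\{\psi(s_0+s)-\delta J^*(s/\delta)\}. \tag{16}$$

Along almost every line $(\delta-\tau,s_0+v\tau)$, the derivative of $f$ is $qv/2-J(q)\le J^*(v)$. Integrating and using continuity proves "$\ge$".

For the reverse inequality, let $v_\epsilon(t,s)$ be the average of $q/(1-q)$ over $\{t\}\times[s,s+\epsilon]$. In $s$, this function is nondecreasing, locally Lipschitz and of at most linear growth. Solve $\dot s=v_\epsilon(\delta-\tau,s)$ with $s(0)=s_0$, for $s_0$ in a bounded interval. Monotonicity implies that trajectories never move closer together. The image of Lebesgue measure in $(\tau,s_0)$ is therefore dominated by Lebesgue measure on a fixed box. In particular, the chain rule holds along almost every trajectory, and

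$$f(\delta,s_0)=\psi(s(\delta))-\int_0^\delta J^*(\dot s)\,d\tau+\int_0^\delta\big[J^*(v_\epsilon)-qv_\epsilon/2+J(q)\big]d\tau .$$

By Jensen's inequality, the first two terms are at most the right side of (16). As $\epsilon\to0$, the bracket tends to zero boundedly and almost everywhere on the box. So the last term vanishes after integration over $s_0$. This proves (16).

The right side of (16) is deterministic and continuous in $s_0$. The first part of (15) now gives $f_n(\delta,s)\to f(\delta,s)$ in measure, and the second part extends this to $s=0$. By (9),

$$f(\delta,0)=\max_s\Phi_\gamma(s)-\Phi_\gamma(0).$$

Finally, by (6) and locality, $Z_\gamma$ itself contributes $\frac12\int_0^\gamma M=\gamma/2+\Phi_\gamma(0)$. ∎

## D Proof of Theorem 1

Let $\hat\sigma_\gamma=E[\sigma\mid A,V,Z_\gamma]$ and $m_n(\gamma)=\|\hat\sigma_\gamma\|^2/n$. By (6) and Lemma 3, $\frac12\int_0^\gamma m_n\to F(\gamma)-F(0)$ in probability. By (7), the functions $m_n$ are tight in $L^1_{\rm loc}$. Therefore $m_n\to2F'$ in $L^1_{\rm loc}$, in probability. Wherever $F$ is differentiable, the envelope identity gives

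$$2F'(\gamma)=M(\gamma+\Gamma(s_\gamma)) \tag{17}$$

for any maximizer $s_\gamma$ of $\Phi_\gamma$. As $\gamma\to0$, these maximizers stay bounded and their limit points maximize $\Phi$. The same is true if $d$ is also perturbed by an amount tending to zero.

For any data $\mathcal D$, the Bayes risk is $1-E\|E[X_0\mid\mathcal D]\|_F^2$.

**Lower bound.** Use the prior of Lemma 1. Let $\hat\sigma'_\gamma$ and $C'_\gamma$ be the posterior mean and covariance given $(A,U,Z_\gamma)$. By (5),

$$\frac12\int_0^1E\|\hat\sigma'_\gamma-\hat\sigma_\gamma\|^2d\gamma=I(Z_1;U\mid A,V)\le I(\sigma;U\mid V)=o(n).$$

By Jensen's inequality, for every $\gamma$,

$$E\|E[X_0\mid A,U]\|_F^2\le n^{-2}E\|\hat\sigma'_\gamma\hat\sigma_\gamma'^T+C'_\gamma\|_F^2 .$$

Average over $\gamma\in[0,\eta]$. The covariance term vanishes by (5), and $\hat\sigma'_\gamma$ may be replaced by $\hat\sigma_\gamma$. The averaged right side thus tends to $\eta^{-1}\int_0^\eta(2F')^2$. By (17), its limit superior as $\eta\to0$ is at most $m(s_+)^2$. Lemma 1(b) finishes the lower bound.

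**Upper bound.** By Lemma 1(a), the estimator $E[X_0\mid A,V]$ has the same risk for all $(\mu,\Sigma)$. By exchangeability, it suffices to prove

$$\liminf_n E\big(E[\sigma_1\sigma_2\mid A,V]^2\big)\ge m(s_-)^2. \tag{18}$$

If $s_-=0$, then $0\ge\Phi'(0+)=\rho^2M(0)/2$, and there is nothing to prove. Suppose $s_->0$. We show that a small share of the edges can replace $Z_\gamma$.

List the $N=\binom n2$ pairs in a known random order. Let $\mathcal G_\ell$ consist of $V$, the order, and the first $\ell-1$ entries of $A$. Since $I(Z_\gamma;\sigma)\le\gamma n/2$, the chain rule gives an index $\ell>(1-\eta/2)N$ whose pair $\{u,v\}$ satisfies

$$I(Z_\gamma;A_{uv}\mid\mathcal G_\ell)\le C\gamma/(\eta n).$$

The conditional edge probability is $\frac dn(1+\theta E[\sigma_u\sigma_v\mid\cdot\,])$, and $\theta\ne0$. Bernoulli laws with means $r,r'$ have divergence at least $(r-r')^2/(2\max(r,r'))$. Hence

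$$E\big(E[\sigma_u\sigma_v\mid\mathcal G_\ell]^2\big)\ge E\big(E[\sigma_u\sigma_v\mid\mathcal G_\ell,Z_\gamma]^2\big)-C\gamma/\eta .$$

The edges among the first $\mathrm{Bin}(N,1-\eta)$ pairs form a block model of average degree $(1-\eta)d$. With probability tending to one, they are all recorded in $\mathcal G_\ell$. Conditioning on the identity of $\{u,v\}$ changes their joint law with $\sigma$ by $o(1)$ in total variation, because that pair is an edge with probability $O(1/n)$.

By Jensen's inequality for the overlap of two posterior samples, the expectation on the right is therefore at least $(Em_n^{\eta}(\gamma))^2-o(1)$, where $m_n^\eta$ refers to the thinned graph. Apply (17) to that graph. Then let $\eta\to0$ and $\gamma/\eta\to0$ through points of differentiability. Joint continuity of $M$ gives (18).

**Uniqueness.** For $s>0$ we have $\partial_\delta\partial_s\Phi=s/(2(\delta+s)^2)>0$. So $s_+(\delta)\le s_-(\delta')$ whenever $\delta<\delta'$. The intervals $(s_-(\delta),s_+(\delta))$ are disjoint, and only countably many are nonempty. ∎

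## E Proof of Theorem 2

The iteration in A.3 involves the unknown $x$. Suppose its functions are normalized so that $n^{-1}E\langle x,f_t(x+\xi^t)\rangle\to1$. Then it agrees, up to $o_P(\sqrt n)$ at each step, with

$$u^t=Hf_t(z^t)+b_tu^{t-1},\qquad z^{t+1}=f_t(z^t)-H^Tu^t. \tag{19}$$

Indeed, for the iterates of A.3, the normalization gives $Hf_t=G(f_t-x)+o_P(\sqrt n)$. Also $\langle x,G^Tu^t\rangle=\langle x,f_t-z^{t+1}\rangle=o_P(n)$, so $H^Tu^t=G^Tu^t+o_P(\sqrt n)$. Induction using $\|G\|=O_P(1)$ and the Lipschitz bounds proves the claim. For the same reason, $b_t$ may be replaced by its limit.

**Step 1: the spectrum of $\Theta$.** On the labeled tree, $E[\sigma_u\sigma_v\mid\text{shape}]=\theta^{\operatorname{dist}(u,v)}$. A direct calculation then gives $E[\sigma_u(\mathcal B\sigma)_v\mid\text{shape}]=1\{u=v\}$ for $u,v$ in the same component of the pruned tree. By local convergence,

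$$n^{-1}\sigma^TT\mathcal B\sigma-n^{-1}\operatorname{tr}T\to0 \tag{20}$$

for every polynomial $T$ in $A_L$ and $D_L$. Let $\varrho$ be the limiting spectral measure of $\mathcal B$ at the vector $\sigma/\sqrt n$. By (20), the limiting eigenvalue distribution of $\mathcal B$ is $y\,\varrho(dy)$. Since both are positive measures, they are supported on $[0,\infty)$.

We next bound $\int y^{-1}d\varrho$ from below. It is infinite if $\varrho$ has an atom at 0, so suppose it has none. Let $T_R$ be the sum over $j\le R$ of $\theta^j$ times the matrix counting non-backtracking walks of length $j$ in the pruned graph. Both $\sigma^TT_R\sigma/n$ and $\|T_R\|_F^2/n$ converge to a number $\chi_{R,L}$, which tends to $\sum_{j\le R}\lambda^{2j}$ as $L\to\infty$.

By polynomial approximation, (20) applies to $T=T_R(\mathcal B_++\epsilon I)^{-1}$. Use the Cauchy–Schwarz inequality on the trace and let $\epsilon\to0$. This gives $\chi_{R,L}\le(\chi_{R,L}\int y^{-1}d\varrho)^{1/2}$, that is, $\int y^{-1}d\varrho\ge\chi_{R,L}$.

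The limiting spectral measure of $\mathcal B$ at $x/\sqrt n$ is $(\rho^2+(1-\rho^2)y)\varrho(dy)$. Draw $y$ from it and put $\Upsilon=\varphi(y)$. For continuous $\phi$,

$$n^{-1}x^T\phi(\Theta)x\to E\phi(\Upsilon),\qquad n^{-1}\operatorname{tr}\phi(\Theta)\to E\,\Upsilon\phi(\Upsilon).$$

In particular $E\Upsilon=1$. By (4), for large $L$,

$$E\Upsilon^{-1}=1-\rho^4+\rho^4\int y^{-1}d\varrho>1/\delta .$$

Thus $\Upsilon$ is not constant, and $E(\Upsilon+s)^{-1}-(\delta+s)^{-1}$ is positive for small $s$ and negative for large $s$. Fix a zero $s>0$. For $j=1,2$ write

$$m_j=E(\Upsilon+s)^{-j},\qquad t_j=E\,\Upsilon(\Upsilon+s)^{-j}.$$

Since $m_2>m_1^2$,

$$m_1=\frac1{\delta+s},\qquad t_1=1-sm_1=\delta m_1,\qquad t_2=m_1-sm_2<\delta m_1^2. \tag{21}$$

**Step 2: at most one small eigenvalue.** For any $s'>0$, the Cauchy–Schwarz inequality bounds the squared Gaussian width of $\{v:\|v\|=1,\ v^T\Theta v\le\delta+c\}$ by

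$$(\delta+c+s')\operatorname{tr}(\Theta+s'I)^{-1}.$$

The function $(\delta+s')E[\Upsilon/(\Upsilon+s')]$ equals $\delta$ at $s'=s$. Its derivative there is $t_1-t_2/m_1$, which is positive by (21). Take $s'$ slightly below $s$, and then $c>0$ small. By Gordon's theorem, $\ker G$ misses this set with probability tending to one.

Now $V\cap x^\perp$ is contained in $\ker G$ and has codimension one in $V$. So the compression of $\Theta$ to $V$ has at most one eigenvalue below $\delta+c$.

**Step 3: an eigenvector.** We construct it by a linear iteration, an idea used by Mondelli and Venkataramanan (2021). Put $K=(\Theta+sI)^{-1}/m_1$ and

$$\tau^2=\frac{m_2-m_1^2}{\delta m_1^2-t_2}>0 .$$

For the analysis only, start (19) from $f_0=K(x+\tau\xi)$ with a fresh standard Gaussian $\xi$, and use $f_t(z)=Kz$ for $t\ge1$. These functions are normalized. By (10), every $\xi^t$ has variance $\tau^2$. By (21), $b_t\to t_1/(\delta m_1)=1$.

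By (10) again, the limit of $\|z^{t+1}-z^t\|^2/n$ is multiplied at each step by $t_2/(\delta m_1^2)<1$. The same holds for $\|u^t-u^{t-1}\|^2/n$. Write $\approx$ for equality up to a vector whose norm, divided by $\sqrt n$, vanishes as $n\to\infty$ and then $t\to\infty$. With $v^t=Kz^t$, (19) gives

$$Hv^t\approx0,\qquad P_Vz^t\approx P_Vv^t .$$

The smallest singular value of $H$ is bounded below because $\delta<1$, so $v^t\approx P_Vv^t$. Since $z^t=m_1(\Theta+sI)v^t$, we obtain $P_V\Theta P_Vv^t\approx\delta P_Vv^t$. Furthermore,

$$\|v^t\|^2/n\to1+\delta\tau^2,\qquad \langle v^t,\sigma\rangle/n\to\rho\lim_n\sigma^TK\sigma/n>0 .$$

By Step 2, the smallest eigenvalue tends to $\delta$ and is isolated. Up to sign, $\sqrt n\,\hat v\approx v^t/\sqrt{1+\delta\tau^2}$. This proves the theorem. ∎

## F Proof of Theorem 3

Hold out each edge independently with probability $\eta$, and call the remaining graph $A'$. Let $\mathcal E^\eta$ be the function $\mathcal E_0$ for $A'$, and put $T_\eta(s)=\delta(1/\mathcal E^\eta(s)-1)$. By (9), $\Phi'(s)>0$ exactly when $T_0(s)>s$. Lemma 2(i) gives

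$$\liminf_{s\downarrow0}T_\eta(s)/s\ge\delta\Big(1-\rho^4+\rho^4\sum_j((1-\eta)\lambda^2)^j\Big),$$

which exceeds 1 for small $\eta\ge0$ by (4). As $\eta\downarrow0$, $T_\eta$ increases to $T_0$, uniformly on compact subsets of $(0,\infty)$. Given $s'<s_{\rm alg}$, we may therefore fix a small $\eta>0$ with $T_\eta(s)>s$ on $(0,s']$.

**Initialization.** Compute $\hat v$ from $(A',V)$. All later steps are equivariant under a change of its sign, and the output will not depend on that sign. So assume $\langle\hat v,\sigma\rangle>0$.

Draw independent signs $\omega_j$ whose means are $\sqrt n\hat v_j/\ell$, clipped to $[-1,1]$. Clipping $\hat v$ at $\ell/\sqrt n$ changes $\langle\hat v,\sigma\rangle$ by at most $\sqrt n/\ell$. Hence, for a large constant $\ell$,

$$n^{-1}\textstyle\sum_j\omega_j\sigma_j\to\kappa>0,\qquad n^{-1}\sum_j\omega_j\to0 .$$

These limits exist and are deterministic by Step 3 above, because $K$ is approximated in operator norm by polynomials in $\mathcal B$. The second is zero by sign symmetry.

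Orient the held-out edges at random, and let $y_i$ be the sum of $\omega_j$ over the edges $i\to j$. Given $\sigma$, these edges can be coupled with independent Poisson counts that are independent of $(A',x,G,\omega)$, with $O(1)$ expected discrepancies. Consequently $y$ is within $o_P(\sqrt n)$ of a vector $y'$ with coordinates

$$y_i'=\mathrm{Poi}\big(\tfrac{\eta d}4(1+\theta\kappa\sigma_i)\big)-\mathrm{Poi}\big(\tfrac{\eta d}4(1-\theta\kappa\sigma_i)\big).$$

Given $\sigma$, these coordinates are independent of each other and of $(A',x,G)$. Take $f_0=2y/(\rho\eta d\theta\kappa)$. Up to a negligible error, this start is normalized and independent of $G$. Thus $z^1$ behaves as $x+N(0,I/s_1)$ for a known constant $s_1>0$.

**Iteration.** Generate $H$ from $V$ and run (19). Suppose $z^t$ behaves as $x+N(0,I/s_t)$. Estimate each $\sigma_i$ by belief propagation on its depth-$R$ neighborhood in $A'$, with $z^t$ as the observations. Use the estimate 0 if that neighborhood has a cycle or a degree above a large constant. Insert these estimates into the mean in (8), with $W_{s_t}=s_tz^t$, and rescale to obtain a normalized $f_t$.

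This map is odd and uniformly Lipschitz. The limits required in A.3 exist by local convergence. If $q$ is the limiting squared cosine between $f_t$ and $x$, then (10) gives $s_{t+1}=\delta q/(1-q)$. As the depth and the degree bound grow, this tends to $T_\eta(s_t)$. While $s_t\le s'$, choose them so that $s_{t+1}\ge(s_t+T_\eta(s_t))/2$. Then $s_t>s'$ after a number of steps that does not depend on $n$.

Let $\hat\sigma$ be the label estimates at that step, and output $\hat X=\hat\sigma\hat\sigma^T/n$. The limits of $\|\hat\sigma\|^2/n$ and $\langle\hat\sigma,\sigma\rangle/n$ can both be made arbitrarily close to the value of $m(s_t)$ for $A'$. Moreover,

$$\|\hat X-X_0\|_F^2=1-2\langle\hat\sigma,\sigma\rangle^2/n^2+\|\hat\sigma\|^4/n^2 .$$

Taking $s'$ close to $s_{\rm alg}$ and $\eta$ small proves the risk bound. The estimator uses $Y$ only through $V$, so the bound is uniform in $(\mu,\Sigma)$. It needs a bounded number of matrix operations and finitely many constants determined by $(a,b,\alpha,\Delta,\epsilon)$. ∎

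## G Proof of Corollary 1

Since $1-M(\gamma)<1/(1+\gamma)$ for $\gamma>0$, the quantity

$$e(\gamma)=1-\frac{1-M(\gamma)}{1-\gamma(1-M(\gamma))}$$

lies in $(0,1)$. Substitution gives $1/\mathcal E_0(s)=s+1/(1-\rho^2e(\Gamma(s)))$. By (9), a point $s>0$ is critical for $\Phi$ exactly when $\gamma=\Gamma(s)\in(0,\Delta)$ satisfies

$$\frac1\gamma=\frac{\alpha}{\delta\rho^4\,e(\gamma)}+\frac1\Delta-\frac{\alpha}{\delta\rho^2}. \tag{22}$$

**(a)** By Lemma 2(i) and (iii), $e$ is Lipschitz and $e(\gamma)\ge c\gamma$ on $(0,\Delta]$, with constants independent of $\alpha$. For small $\alpha$, (22) therefore forces $\gamma\ge\Delta/2$. On $[\Delta/2,\Delta]$, the function $1/\gamma-\alpha/(\delta\rho^4e(\gamma))$ is strictly decreasing for small $\alpha$. So $\Phi$ has at most one positive critical point. Since $\lambda_c\to0$ as $\alpha\to0$, $\Phi$ initially increases. Hence $s_{\rm alg}$ is its unique maximizer.

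**(b)** The second statement follows from Theorem 3. For the first, put $\epsilon=1-\lambda_c^2\le4/9$ and write $M=M(\gamma)$. Lemma 2(ii) gives

$$\gamma\ge\epsilon M+M^2/2. \tag{23}$$

In particular $M(0)=0$. Suppose that $\gamma>0$ solves (22). The condition $\alpha(2+\Delta)\le1$ says that $1/\Delta\ge\alpha/(\delta\rho^2)$. Hence $(1-\epsilon)\gamma\le\epsilon e(\gamma)$. Since $e(\gamma)\le M-\gamma(1-M)^2$, we get

$$\gamma\big(1-\epsilon M(2-M)\big)\le\epsilon M .$$

By (23), the left side divided by $M$ is at least

$$\Big(\epsilon+\frac M2\Big)\big(1-\epsilon M(2-M)\big)\ge\epsilon+\frac M2\big(1-\epsilon(1+\epsilon)^2\big)>\epsilon .$$

This is a contradiction. So $\Phi$ is strictly decreasing, $s_+=0$, and $\mathcal R_n\to1$.

**(c)** The observation at the root alone gives $\frac12\int_0^\infty(1-M)\le\log2$, by (5). Therefore

$$\Phi(1+\Delta)\ge\frac\delta2\log\Big(1+\frac{1+\Delta}\delta\Big)-\frac32\log2,$$

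which is positive for large $\Delta$. Then $s_->0$, and Theorem 1 applies. Finally, $\lambda_c^2>\alpha$ for every $\Delta$. ∎

## H Proof of Proposition 1

We follow the small- and large-overlap decomposition of Bandeira et al. (2020). Let $(\sigma',x')$ be an independent copy of $(\sigma,x)$. Let $R$ be the cosine between $x$ and $x'$, and put $r=\langle\sigma,\sigma'\rangle/n$ and $\lambda_n^2=\lambda^2/(1-d/n)$.

Expand in the orthonormal polynomials of $\mathbb Q$. The supremum of $(Ef)^2/E_{\mathbb Q}f^2$ over degree at most $D$ is the sum of the coefficients of $z^0,\dots,z^D$ in

$$E\Big[(1-z^2R^2)^{-k/2}\prod_{i<j}\big(1+z\lambda_n^2\sigma_i\sigma_j\sigma_i'\sigma_j'/n\big)\Big].$$

Every moment $E[R^{2j}\prod_{i\in S}\sigma_i\sigma_i']$ is a squared norm. Replacing the product by $\exp(z\lambda_n^2nr^2/2)$ therefore only increases the coefficients. The resulting series has nonnegative coefficients even before taking the expectation.

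Fix a small $\epsilon>0$. Consider the event that $\|x\|^2,\|x'\|^2\ge(1-\epsilon)n$ and $|\langle x,x'\rangle|,|\langle\sigma,\sigma'\rangle|\le\epsilon n$. On this event, the full series at $z=1$ is at most $\exp((1+O(\epsilon))\|\zeta\|^2/2)$, where

$$\zeta=n^{-1/2}\sum_i\big(\sqrt\delta\,x_ix_i',\ \lambda\sigma_i\sigma_i'\big).$$

The summands are i.i.d., centered and sub-exponential, with covariance

$$\begin{pmatrix}\delta&\sqrt\delta\lambda\rho^2\\ \sqrt\delta\lambda\rho^2&\lambda^2\end{pmatrix}.$$

This matrix is strictly less than $I$ exactly when $\lambda^2<\lambda_c^2$. Chernoff's bound on a finite net of directions gives $P(\|\zeta\|\ge u)\le Ce^{-(1+c)u^2/2}$ for $u\le2\epsilon\sqrt n$, with $c>0$ independent of small $\epsilon$. So this event contributes $O(1)$.

Its complement has probability at most $e^{-c'n}$. There, for any $z\in(0,1)$, the truncated series is at most $z^{-D}(1-z^2)^{-k/2}e^{z\lambda_n^2n/2}$. For a small fixed $z$ and $D=o(n)$, this is eventually below $e^{c'n/2}$. The complement thus contributes $o(1)$. ∎
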